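\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\bx}{\bar{x}}
\newcommand{\bz}{\bar{z}}

\title{A short convergence proof for variance-reduced\\ random coordinate Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized Coordinates Averaging Descent (RCAD) lets Langevin Monte Carlo (LMC) run on one finite difference per step. Ding and Li proved Wasserstein bounds for its overdamped and underdamped versions by two long Lyapunov arguments.

We derive both bounds from one short induction. In mean square, the stored gradient behaves exactly like a full gradient evaluated after a geometric delay, so the sampler stays close to any slowly moving path that nearly solves the full-gradient recursion. In the underdamped case the stationary diffusion is such a path. In the overdamped case it becomes one after adding a discounted sum of its local errors, and this sum is small because the errors are negatively correlated.

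The proof uses no Lyapunov function and no It\^o expansion. It gives smaller constants on a larger range of stepsizes, and it removes the assumption of a Lipschitz Hessian.
\end{abstract}

\section{Introduction}

Langevin Monte Carlo draws approximate samples from a density $p\propto e^{-f}$ on $\RR^d$ by discretizing a diffusion driven by $\nabla f$. When only values of $f$ are available, each gradient costs $d$ finite differences. Ding and Li~\cite{DL20} proposed to store an approximate gradient and refresh one random entry per step. Their estimator, RCAD, is a coordinate analogue of SAGA~\cite{SAGA}; in optimization it appears as an instance of SEGA~\cite{SEGA}. Their main result~\cite[Theorems 5.1 and 5.2]{DL20} is a pair of non-asymptotic bounds for the resulting samplers, RCAD-O-LMC and RCAD-U-LMC.

The difficulty is that the variance of the estimator depends on the whole past of the chain. Following Chatterji et al.~\cite{Chatterji}, the proof in~\cite{DL20} runs a second stored gradient along the stationary diffusion and puts the distance between the two into a Lyapunov function. This is done once for each dynamics. The journal version~\cite{DL21} covers more estimators. It still has a separate iteration theorem for each dynamics, and it assumes a Lipschitz Hessian in the overdamped case.

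For overdamped LMC with exact gradients, Pedrotti and Whalley~\cite{PW} recently obtained a bias of first order in the stepsize without that assumption. They shift the error by a corrector, which they construct by solving a Poisson equation through spectral calculus.

\subsection{Contribution}

We give a complete proof of both theorems of Ding and Li, in a stronger form. Everything that concerns the random coordinates and the finite differences is contained in one statement, Lemma~\ref{lem:key}. Each sampler then needs only a contraction estimate for the full-gradient step and a reference path. Table~\ref{tab} lists what is replaced. No convergence or discretization estimate is imported from the literature.

\begin{table}[ht]
\centering
\begin{tabular}{|p{0.18\textwidth}|p{0.39\textwidth}|p{0.32\textwidth}|}
\hline
Ingredient & In \cite[Appendices B--E]{DL20} & Here\\
\hline
Stored gradient & Two auxiliary arrays and a Lyapunov function tuned for each sampler & Identity \eqref{eq:delay} and one induction for both samplers\\
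\hline
Overdamped step & It\^o expansion of $\nabla f$, with \cite[Lemma 6]{DK} and a Lipschitz Hessian & Convexity of an autocovariance, with no Hessian\\
\hline
Underdamped step & Velocity estimates inside a step, cross terms, and a perturbed eigenvalue problem & Identity \eqref{eq:split} for the update map\\
\hline
\end{tabular}
\caption{The two proofs compared.}\label{tab}
\end{table}

Several ideas are borrowed. The geometric age of a stored entry is used in~\cite{Dubey,Chatterji,DL20}, and SAGA is analyzed through its past iterates in~\cite{ASAGA,ZHM}. Our induction is of the Halanay type familiar from delayed gradient methods~\cite{FAJ}. The variables $(x,x+v)$ come from~\cite{Cheng}. The idea of absorbing the overdamped local errors into a corrector is that of~\cite{PW}. Our corrector is a different and more elementary one; it gives a worse power of the condition number than theirs, but the same power as~\cite{DL20}. Convexity of the autocovariance of a reversible process is classical (see~\cite{Geyer} for a discrete-time form), as is the bound on increments that we deduce from it (compare~\cite{Ball}).

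\subsection{Organization}

Section~\ref{sec:ing} recalls the estimator and the two dynamics, and Section~\ref{sec:not} fixes the assumption and the coupling. Section~\ref{sec:main} states the theorems and the key lemma, and checks that the bounds of~\cite{DL20} follow. The theorems are proved in Appendices~\ref{app:O} and~\ref{app:U}, and the lemma in Appendix~\ref{app:key}.

\section{Essential ingredients}\label{sec:ing}

\subsection{The RCAD estimator}

For a space stepsize $\eta>0$, let $G(x)\in\RR^d$ have the entries
\[
G_i(x)=\frac{f(x+\eta\mathbf{e}^i)-f(x-\eta\mathbf{e}^i)}{2\eta}\,.
\]
Let $r_0,r_1,\dots$ be independent and uniform on $\{1,\dots,d\}$. Along the iterates $x^m$, the stored gradient $g^m$ and the estimator $F^m$ are given by $g^0=G(x^0)$ and
\begin{equation}\label{eq:rcad}
g^{m+1}=g^m+\big(G_{r_m}(x^m)-g^m_{r_m}\big)\mathbf{e}^{r_m}\,,\qquad F^m=g^m+d\,(g^{m+1}-g^m)\,.
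\end{equation}

\subsection{Overdamped Langevin dynamics}

With $\mathcal{B}_t$ a standard Brownian motion, the overdamped dynamics is
\begin{equation}\label{eq:OLD}
\rd X_t=-\nabla f(X_t)\rd t+\sqrt2\rd\mathcal{B}_t\,.
\end{equation}
It is reversible with respect to $p$. That is, $p$ is invariant and the transition operators $P_t$ are self-adjoint on $L^2(p)$; see~\cite[Chapter 4]{Pav}.

\subsection{Underdamped Langevin dynamics}

For $\gamma>0$, the underdamped dynamics is
\begin{equation}\label{eq:ULD}
\rd X_t=V_t\rd t\,,\qquad \rd V_t=-2V_t\rd t-\gamma\nabla f(X_t)\rd t+\sqrt{4\gamma}\rd\mathcal{B}_t\,.
\end{equation}
It leaves $p_2=p\otimes\mathcal{N}(0,\gamma I_d)$ invariant~\cite[Chapter 6]{Pav}. In the variables $(x,w)=(x,x+v)$, the linear part of the drift is $(w-x,\,x-w)$, and the force and the noise act only on $w$. Put
\[
c_t=\frac{1-e^{-2t}}{2}\,,\qquad
A_t=\begin{bmatrix}(1-c_t)I_d&c_tI_d\\ c_tI_d&(1-c_t)I_d\end{bmatrix},\qquad
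K_t=\begin{bmatrix}c_tI_d\\ (1-c_t)I_d\end{bmatrix}.
\]
For $Z_t=(X_t,X_t+V_t)$ and a time stepsize $h>0$, variation of constants gives
\begin{equation}\label{eq:duhamel}
Z_{(m+1)h}=A_hZ_{mh}-\gamma\int_0^hK_{h-s}\nabla f(X_{mh+s})\rd s+\sqrt{4\gamma}\int_0^hK_{h-s}\rd\mathcal{B}_{mh+s}\,.
\end{equation}

\section{Notations}\label{sec:not}

We write $|\cdot|$ for Euclidean and operator norms, and $\|U\|=(\EE|U|^2)^{1/2}$ for a random vector $U$.

\subsection{Assumption}

\begin{assum}\label{ass}
$f$ is $\mu$-strongly convex with $\mu>0$, and $\nabla f$ is $L$-Lipschitz. We set $\kappa=L/\mu$.
\end{assum}

This is assumed throughout. It has two standard consequences. First, for $t\ge0$,
\begin{equation}\label{eq:lip}
x\mapsto x-t\nabla f(x)\quad\text{is Lipschitz with constant }\max\{|1-t\mu|,|1-tL|\}\,.
\end{equation}
Indeed, for smooth $f$ the Jacobian is symmetric with spectrum in $[1-tL,1-t\mu]$, and the general case follows by mollification. Second, $G_i(x)$ is the average of $\partial_if(x+s\mathbf{e}^i)$ over $|s|\le\eta$, so
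\begin{equation}\label{eq:fd}
|G(x)-\nabla f(x)|\le L\delta\,,\qquad \delta:=\eta\sqrt d/2\,.
\end{equation}

\subsection{Wasserstein distance and coupling}

The distance $W_2(\nu,\nu')$ is the minimum of $\|U-U'\|$ over all pairs with $U\sim\nu$ and $U'\sim\nu'$. We assume that the initial law of the sampler has a finite second moment, since the theorems are trivial otherwise. All random vectors below are then square integrable.

The diffusion is always started from its invariant law. Its initial state is coupled optimally with $x^0$, or with $(x^0,v^0)$, and the pair is independent of $\mathcal{B}$. The sampler and the diffusion share $\mathcal{B}$. Let $\mathcal{D}$ be the $\sigma$-field generated by the two initial states and the \emph{whole} Brownian path. The sequence $(r_m)$ is independent of $\mathcal{D}$.

Finally, let $\tau$ be a geometric variable independent of all the above, and define the delayed index $J_m$ by
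\[
\mathbb{P}(\tau=k)=\tfrac1d\big(1-\tfrac1d\big)^{k-1}\quad(k\ge1)\,,\qquad J_m=\max\{m-\tau,0\}\,.
\]
Summing geometric series gives
\begin{equation}\label{eq:tau}
\EE\tau=d\,,\qquad \EE\tau^2\le 2d^2\,,\qquad \EE(1-\lambda)^{-\tau}=\frac1{1-d\lambda}\quad(0\le\lambda<1/d)\,.
\end{equation}

\section{RCAD on O/U-LMC, two results from one lemma}\label{sec:main}

\subsection{Algorithm}

In each step, the samplers of~\cite[Algorithm 1]{DL20} solve \eqref{eq:OLD} or \eqref{eq:ULD} exactly for a time $h$, with $\nabla f$ replaced by the constant vector $F^m$. Both therefore have the form
\begin{equation}\label{eq:scheme}
z^{m+1}=Az^m-QF^m+\zeta^m\,,
\end{equation}
where the first $d$ entries of $z^m$ are the position $x^m$.
\begin{itemize}
\item \emph{RCAD-O-LMC:} $z^m=x^m$, $A=I_d$, $Q=hI_d$ and $\zeta^m=\sqrt2\,(\mathcal{B}_{(m+1)h}-\mathcal{B}_{mh})$. The law of $x^m$ is denoted by $q^O_m$.
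\item \emph{RCAD-U-LMC:} $z^m=(x^m,x^m+v^m)$, $A=A_h$, $Q=\gamma\int_0^hK_t\rd t$, and $\zeta^m$ is the last term of \eqref{eq:duhamel}. The law of $(x^m,v^m)$ is denoted by $q^U_m$.
\end{itemize}
In both cases, the noiseless full-gradient step from a state $z$ with position $x$ is
\[
\Psi(z)=Az-Q\nabla f(x)\,.
\]

\subsection{Convergence and numerical cost analysis}

\subsubsection{Convergence for RCAD-O-LMC}

\begin{theorem}\label{thm:O}
Under Assumption~\ref{ass}, if $h\le 1/(27\kappa^2\mu d)$, then for all $\eta>0$ and $m\ge0$,
\begin{equation}\label{eq:O}
W_2(q^O_m,p)\le e^{-\mu hm/3}\,W_2(q^O_0,p)+11h\sqrt{\kappa^2\mu d^3}+\tfrac32h\sqrt{\kappa^3\mu d}+\tfrac32\kappa\eta\sqrt d\,.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:O}. Theorem 5.1 of~\cite{DL20} assumes $h<1/(3(1+9d)\kappa^2\mu)$, $\eta<h$ and an $H$-Lipschitz Hessian, and bounds the same distance by
\[
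e^{-\mu hm/4}\sqrt{1+1/\kappa^2}\;W_2(q^O_0,p)+2h\sqrt{77\kappa^2\mu d^3+\kappa^3\mu d+20\kappa^2d^2+H^2d^2/\mu^2}\,.
\]
This follows from \eqref{eq:O}, even with the $H$ term deleted. Use $\eta\sqrt d\le hd$ and apply the Cauchy--Schwarz inequality to the last three terms, noting that $\frac{121}{77}+\frac94+\frac9{80}<4$.

For fixed $\mu$ and $L$, and with $\eta<h$, accuracy $\epsilon\le1$ thus costs $\widetilde O(d^{3/2}/\epsilon)$ finite differences under Assumption~\ref{ass} alone. Here $\widetilde O$ hides logarithmic factors. The cost stated in~\cite{DL20} without a Lipschitz Hessian is $\widetilde O(\max\{d^{3/2}/\epsilon,\,d/\epsilon^2\})$.

\subsubsection{Convergence for RCAD-U-LMC}

\begin{theorem}\label{thm:U}
Under Assumption~\ref{ass}, if $\gamma=1/L$ and $h\le1/(72\kappa d)$, then for all $\eta>0$ and $m\ge0$,
\begin{equation}\label{eq:U}
W_2(q^U_m,p_2)\le 3e^{-hm/(8\kappa)}\,W_2(q^U_0,p_2)+20\sqrt{h^3d^4/\mu}+7\sqrt{\kappa h^2d/\mu}+7\kappa\eta\sqrt d\,.
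\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:U}. Theorem 5.2 of~\cite{DL20} assumes $h\le1/(1648\kappa d)$, $\eta<h^3$ and a further restriction on $h$ involving an unspecified constant. Its bound is
\[
4\sqrt2\,e^{-hm/(8\kappa)}\,W_2(q^U_0,p_2)+600\sqrt{h^3d^4/\mu}+200\sqrt{\kappa h^2d/\mu}+350\sqrt{\kappa h^5d^2}\,.
\]
This follows from \eqref{eq:U} term by term, because $\kappa h\le1$ gives $\kappa h^3\sqrt d\le\sqrt{\kappa h^5d^2}$. The cost is $\widetilde O(\max\{d^{4/3}/\epsilon^{2/3},\,d^{1/2}/\epsilon\})$, as in~\cite{DL20}.

\subsubsection{The key lemma}

Both theorems come from comparing the sampler with a path that does not depend on the coordinate draws. Two properties of the path matter: its defect $\alpha$ in the full-gradient recursion, and the distance $\omega$ that it travels during the delay.

\begin{lemma}\label{lem:key}
Consider \eqref{eq:rcad} and \eqref{eq:scheme}. Let $0<\lambda\le\ell$ be such that
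\[
\Psi\text{ is $(1-\lambda)$-Lipschitz}\,,\qquad L|Q|\le\ell\,,\qquad \sigma:=\ell\sqrt{27d/\lambda}\le1\,.
\]
Let $\bz^m$ be square-integrable, $\mathcal{D}$-measurable states with positions $\bx^m$, and suppose that for all $m\geq0$,
\[
\|\bz^{m+1}-\Psi(\bz^m)-\zeta^m\|\le\alpha\,,\qquad \|\bx^m-\bx^{J_m}\|\le\omega\,.
\]
Then for all $m\ge0$,
\begin{equation}\label{eq:key}
\|z^m-\bz^m\|\le\max\big\{(1-\lambda/3)^m\|z^0-\bz^0\|,\ R\big\}\,,\qquad R:=\sigma\omega+\frac{3(\alpha+\ell\delta)}{\lambda}\,.
\end{equation}
\end{lemma}

\section{Conclusion and future work}

The memory of RCAD acts as a delay of mean $d$. At the admissible stepsizes this is much shorter than the relaxation time $1/\lambda$, and a direct induction suffices. Lemma~\ref{lem:key} uses nothing about the integrator beyond the form \eqref{eq:scheme}, so it may be useful for other schemes. Non-uniform coordinate selection would need a further argument, since the entries of $g^m$ would no longer share one delay law. We have not revisited the separate counterexample in~\cite{DL20}, which concerns the method without variance reduction.

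\appendix

\section{Proof of convergence of RCAD-O-LMC (Theorem~\ref{thm:O})}\label{app:O}

Let $X_t$ be the stationary solution of \eqref{eq:OLD}. The path $X_{mh}$ has a defect of order $h^{3/2}$, and we need order $h^2$. We will correct it using the following consequence of reversibility.

\begin{lemma}\label{lem:neg}
For Lipschitz $\phi:\RR^d\to\RR^d$ and $0\le s\le t\le s'\le t'$,
\begin{equation}\label{eq:neg}
\EE\big\langle\phi(X_t)-\phi(X_s),\ \phi(X_{t'})-\phi(X_{s'})\big\rangle\le0\,.
\end{equation}
Moreover, $\|X_t-X_s\|^2\le2d(t-s)$.
\end{lemma}

\begin{proof}
By \eqref{eq:OLD} and stationarity,
\begin{equation}\label{eq:crude}
\|X_t-X_s\|\le\sqrt{2d(t-s)}+(t-s)\|\nabla f(X_0)\|\,.
\end{equation}
Hence $C(t)=\EE\langle\phi(X_0),\phi(X_t)\rangle$ is continuous. Self-adjointness gives, for $a,b\ge0$,
\[
C(2a)+C(2b)-2C(a+b)=\int|P_a\phi-P_b\phi|^2\,p\rd x\ge0\,,
\]
so $C$ is convex on $[0,\infty)$. The left side of \eqref{eq:neg} equals
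\[
\big[C(t'-t)-C(s'-t)\big]-\big[C(t'-s)-C(s'-s)\big]\,.
\]
The brackets are increments of $C$ over an interval and over its translate to the right by $t-s$. Convexity therefore gives \eqref{eq:neg}.

Now take $\phi(x)=x$ and cut $[s,t]$ into $n$ equal pieces. By \eqref{eq:neg}, $\|X_t-X_s\|^2\le n\|X_{(t-s)/n}-X_0\|^2$. Apply \eqref{eq:crude} and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:O}]
The stepsize condition gives $Lh\le1/27$. By \eqref{eq:lip}, we may use Lemma~\ref{lem:key} with
\[
\lambda=\mu h\,,\qquad \ell=Lh\,,\qquad \sigma^2=27\kappa^2\mu dh\le1\,.
\]

\textbf{Step 1: the reference path.} We have $X_{(m+1)h}=\Psi(X_{mh})+\zeta^m-\rho^m$, where
\[
\rho^m=\int_0^h\big(\nabla f(X_{mh+s})-\nabla f(X_{mh})\big)\rd s\,.
\]
Lemma~\ref{lem:neg} gives $\EE\langle\rho^j,\rho^m\rangle\le0$ for $j\ne m$, and $\|\rho^m\|^2\le\big(L\int_0^h\sqrt{2d\,s}\rd s\big)^2=\frac89L^2dh^3$. Define
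\[
S^0=0\,,\qquad S^{m+1}=(1-Lh/2)S^m+\rho^m\,,\qquad \bz^m=\bx^m=X_{mh}+S^m\,.
\]
Since $S^m$ is a combination of the $\rho^j$ with nonnegative weights, the cross terms in $\|S^m\|^2$ can be dropped. Thus
\begin{equation}\label{eq:S}
\|S^m\|^2\le\frac{\frac89L^2dh^3}{1-(1-Lh/2)^2}=\frac{\frac89Ldh^2}{1-Lh/4}\le Ldh^2\,.
\end{equation}

\textbf{Step 2: the values of $\alpha$ and $\omega$.} The error $\rho^m$ cancels in the defect:
\[
\bx^{m+1}-\Psi(\bx^m)-\zeta^m=h\Big(\nabla f(X_{mh}+S^m)-\nabla f(X_{mh})-\frac L2S^m\Big)\,.
\]
By \eqref{eq:lip} with $t=2/L$, this vector has length at most $\frac{Lh}2|S^m|$. Also, Lemma~\ref{lem:neg} and \eqref{eq:tau} give $\|X_{mh}-X_{J_mh}\|^2\le2dh\,\EE\tau=2d^2h$. In view of \eqref{eq:S}, we may take
\[
\alpha=\tfrac12Lh^2\sqrt{Ld}\,,\qquad \omega=d\sqrt{2h}+2h\sqrt{Ld}\,.
\]
Using $\sigma\le1$ on the second term of $\omega$, we get
\[
R\le h\sqrt{54\kappa^2\mu d^3}+2h\sqrt{Ld}+\tfrac32h\sqrt{\kappa^3\mu d}+\tfrac32\kappa\eta\sqrt d\,.
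\]
Finally, $\|x^0-\bx^0\|=W_2(q_0^O,p)$, and $W_2(q^O_m,p)\le\|x^m-\bx^m\|+h\sqrt{Ld}$ because $X_{mh}\sim p$. Since $Ld\le\kappa^2\mu d^3$ and $\sqrt{54}+3<11$, the bound \eqref{eq:key} yields \eqref{eq:O}.
\end{proof}

\section{Proof of convergence of RCAD-U-LMC (Theorem~\ref{thm:U})}\label{app:U}

Here the position is differentiable in time, so the stationary diffusion needs no correction.

\begin{proof}[Proof of Theorem~\ref{thm:U}]
\textbf{Step 1: contraction.} Write $c=c_h$, so that $h-h^2\le c\le h$ and $\int_0^hc_t\rd t=(h-c)/2$. Then
\begin{equation}\label{eq:split}
\Psi(x,w)=(1-c)\,(x,w)+c\,\big(w,\ x-\gamma\nabla f(x)\big)-\frac{h-c}2\big(\gamma\nabla f(x),\ \gamma\nabla f(x)\big)\,.
\end{equation}
The last term is $h^2$-Lipschitz because $\gamma L=1$. For the first two, take two states with difference $(a,b)$, and let $a'$ be the corresponding difference of $x-\gamma\nabla f(x)$. By \eqref{eq:lip}, $|a'|\le(1-1/\kappa)|a|$. Expanding the square and using $2|a||b|\le|a|^2+|b|^2$, we find
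\begin{align*}
|(1-c)(a,b)+c(b,a')|^2&\le\big[(1-c)^2+c^2+c(1-c)(2-1/\kappa)\big]\,|(a,b)|^2\\
&=\big[1-c(1-c)/\kappa\big]\,|(a,b)|^2\,.
\end{align*}
Since $c(1-c)\ge h-2h^2$ and $h\le1/(16\kappa)$, the Lipschitz constant of $\Psi$ is at most
\[
1-\frac{h-2h^2}{2\kappa}+h^2\le1-\frac h{2\kappa}+2h^2\le1-\frac{3h}{8\kappa}\,.
\]
Also $|K_t|\le1$, so $L|Q|\le h$. We may therefore use Lemma~\ref{lem:key} with
\[
\lambda=\frac{3h}{8\kappa}\,,\qquad\ell=h\,,\qquad\sigma^2=72\kappa dh\le1\,.
\]

\textbf{Step 2: the values of $\alpha$ and $\omega$.} Let $\bz^m=Z_{mh}$ be the stationary diffusion. Since $\|V_t\|^2=\gamma d$, we have $\|X_t-X_s\|\le|t-s|\sqrt{\gamma d}$. By \eqref{eq:duhamel}, the defect is
\[
\bz^{m+1}-\Psi(\bz^m)-\zeta^m=\gamma\int_0^hK_{h-s}\big(\nabla f(X_{mh})-\nabla f(X_{mh+s})\big)\rd s\,.
\]
So we may take $\alpha=\frac12h^2\sqrt{\gamma d}$ and, by \eqref{eq:tau}, $\omega=h\sqrt{2\gamma d^3}$. With $\kappa\gamma=1/\mu$, this gives
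\[
R=12\sqrt{h^3d^4/\mu}+4\sqrt{\kappa h^2d/\mu}+4\kappa\eta\sqrt d\,.
\]
The map $(x,v)\mapsto(x,x+v)$ and its inverse both have norm $(1+\sqrt5)/2<5/3$. Hence $\|z^0-\bz^0\|\le\frac53W_2(q^U_0,p_2)$ and $W_2(q^U_m,p_2)\le\frac53\|z^m-\bz^m\|$, and \eqref{eq:key} yields \eqref{eq:U}.
\end{proof}

\section{Proof of the key lemma (Lemma~\ref{lem:key})}\label{app:key}

\begin{proof}
\textbf{Step 1: the stored gradient is a delayed gradient.} For every square-integrable, $\mathcal{D}$-measurable vector $a$ and every $k\ge0$,
\begin{equation}\label{eq:delay}
\|g^k-a\|^2=\|G(x^{J_k})-a\|^2\,.
\end{equation}
Indeed, the two sides agree at $k=0$, and both obey the recursion
\[
s_{k+1}=\big(1-\tfrac1d\big)s_k+\tfrac1d\|G(x^k)-a\|^2\,.
\]
On the left this holds because $r_k$ is uniform and independent of $(a,x^k,g^k)$. On the right it holds because $J_{k+1}=k$ when $\tau=1$, while conditionally on $\tau>1$ the index $J_{k+1}$ has the law of $J_k$.

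\textbf{Step 2: the variance.} Put $\theta=1-\lambda/3$ and $u_m=\max\{\theta^m\|z^0-\bz^0\|,R\}$, so that $\theta u_m\le u_{m+1}$. Note that $27d\lambda\le\sigma^2\le1$, since $\lambda\le\ell$. We prove $\|z^m-\bz^m\|\le u_m$ by induction. It is clear for $m=0$. Assume it for all indices up to $m$.

We have $u_{J_m}\le\theta^{-\tau}u_m$ and $\theta^2\ge1-\lambda$. Conditioning on $\tau$ and using \eqref{eq:tau}, we get
\[
\|x^{J_m}-\bx^{J_m}\|^2\le u_m^2\,\EE(1-\lambda)^{-\tau}=\frac{u_m^2}{1-d\lambda}\le(2u_m)^2\,.
\]
Now apply \eqref{eq:delay} with $k=m$ and $a=\nabla f(\bx^m)$, and then \eqref{eq:fd}:
\begin{align*}
\|G(x^m)-g^m\|&\le\|G(x^m)-a\|+\|G(x^{J_m})-a\|\\
&\le L(\delta+u_m)+L(\delta+2u_m+\omega)\le\frac{4Lu_m}{\sigma}\,.
\end{align*}
The last inequality uses $\sigma\le1$ and $2\delta+\sigma\omega\le R\le u_m$.

Let $\mathcal{F}_m$ be generated by $\mathcal{D}$ and $r_0,\dots,r_{m-1}$. By \eqref{eq:rcad}, conditionally on $\mathcal{F}_m$ the vector $F^m-g^m$ has mean $G(x^m)-g^m$ and second moment $d\,|G(x^m)-g^m|^2$. Thus $N^m=Q(F^m-G(x^m))$ satisfies
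\begin{equation}\label{eq:var}
\EE[N^m\mid\mathcal{F}_m]=0\,,\qquad \|N^m\|^2\le\frac{16d\ell^2}{\sigma^2}\,u_m^2=\frac{16\lambda}{27}\,u_m^2\,.
\end{equation}

\textbf{Step 3: closing the induction.} By \eqref{eq:scheme}, $z^{m+1}-\bz^{m+1}=M^m-N^m$, where
\[
M^m=\big(\Psi(z^m)-\Psi(\bz^m)\big)-Q\big(G(x^m)-\nabla f(x^m)\big)-\big(\bz^{m+1}-\Psi(\bz^m)-\zeta^m\big)\,.
\]
Since $\ell\delta+\alpha\le\lambda R/3$, we have $\|M^m\|\le(1-\lambda)u_m+\ell\delta+\alpha\le(1-2\lambda/3)u_m$. The vector $M^m$ is $\mathcal{F}_m$-measurable, hence orthogonal to $N^m$. With \eqref{eq:var} and $\lambda\le1/27$, we conclude that
\[
\|z^{m+1}-\bz^{m+1}\|^2\le\Big[\Big(1-\frac{2\lambda}3\Big)^2+\frac{16\lambda}{27}\Big]u_m^2
=\Big[\theta^2-\frac{\lambda(2-9\lambda)}{27}\Big]u_m^2\le u_{m+1}^2\,.\qedhere
\]
\end{proof}

\end{document}
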